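\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\bt}{\mathrm{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the Almost Everywhere Behavior of Recursive Partitioning and Its Implications for Inference on Heterogeneous Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision trees grown by CART split off very small cells, and so they are not uniformly accurate. The standard theory of pointwise inference for trees and forests avoids this problem by changing the algorithm: splits must be balanced, and every covariate must be split at random from time to time. We show that neither change is needed. In every fixed dimension, for a H\"older regression function, a H\"older covariate density and non-degenerate noise, unmodified CART encloses all but a polynomially small fraction of the covariate space in nodes of polynomially small diameter that hold polynomially many observations. No additivity or impurity decrease condition is imposed. Consequently, honest trees and honest subsampled forests with unconstrained CART splits are asymptotically normal around the true regression function or treatment effect outside a small exceptional set, and jackknife intervals for the forest are valid at almost every point. An example shows that the exceptional set cannot be removed. The proof uses slow points of the noise to show that the end-cut preference exhausts itself repeatedly along a typical branch.
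\end{abstract}

\section{Introduction}

Decision trees and random forests are routinely used to report an estimate and a standard error at a particular covariate value, such as the effect of a treatment on a patient with given characteristics. The usual justification is the theorem of \citet{wager2018}. It applies to trees in which each child receives a fixed fraction of its parent's observations, and in which each covariate is split with probability bounded away from zero. These two conditions force the cells to shrink, which controls the bias.

\citet{ckt2022} showed that conventional CART violates the first condition badly. Even for a constant regression function and any $b>0$, the first split leaves fewer than $n^b$ observations in one child with non-vanishing probability. The tree then has no polynomial rate of convergence in uniform norm. \citet{cky2026} extended this finding to causal trees, and posed the open problem of obtaining distributional approximations for CART-based trees or forests without a balance condition.

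In this paper we solve that problem for honest trees and forests grown with the squared error criterion over all covariates. The main step is a theorem on the geometry of the CART partition: at a typical point, the cell shrinks at a polynomial rate in \emph{every} direction, whether or not that direction carries any signal.

We work with a random sample $\{(y_i,\bx_i^T):i=1,\dots,n\}$ from the model
\begin{equation}\label{eq:model}
y_i=\mu(\bx_i)+\varepsilon_i,\qquad \EE[\varepsilon_i\mid\bx_i]=0,\qquad \bx_i\in\cX=[0,1]^p,
\end{equation}
where $p$ is fixed. A node $\bt$ is a box in $\cX$ with volume $|\bt|$, sample size $n(\bt)$ and mean response $\overline y_\bt$. A candidate split $(j,\tau)$ divides it into $\bt_L=\{\bx\in\bt:x_j\le\tau\}$ and $\bt_R=\bt\setminus\bt_L$. Here $\tau$ is the $j$-th coordinate of an observation in $\bt$, and both children must contain data. CART \citep{breiman1984} selects the candidate that most reduces the sum of squared errors, that is, the one that maximizes the impurity gain
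\begin{equation}\label{eq:gain}
\Delta(\bt;j,\tau)=\frac{n(\bt)}{n(\bt_L)n(\bt_R)}\Big(\sum_{\bx_i\in\bt_L}(y_i-\overline y_\bt)\Big)^2 .
\end{equation}
Ties are broken by a fixed ordering of the pairs $(j,\tau)$, and $\Delta(\bt)$ denotes the maximal gain. The \emph{maximal tree} starts from $\cX$ and splits every node that has at least two observations. The nodes containing a point $\bx$ form the \emph{path} of $\bx$. Our results are unchanged if pure nodes, or nodes below a fixed size, are left unsplit.

\section{Causal Inference and Policy Decisions}\label{sec:causal}

Let $d_i\in\{0,1\}$ be a treatment indicator and let $y_i=d_iy_i(1)+(1-d_i)y_i(0)$, where $y_i(0)$ and $y_i(1)$ are potential outcomes. Individualized decisions depend on the conditional average treatment effect $\theta(\bx)=\EE[y_i(1)-y_i(0)\mid\bx_i=\bx]$.

Following \citet{ckt2022}, we consider two ways of estimating it with conventional CART. In an experiment with known $\xi=\PP(d_i=1)\in(0,1)$, the estimator $\hat\theta_{\rm ipw}$ regresses the transformed outcome $y_i(d_i-\xi)/(\xi(1-\xi))$ on $\bx_i$. The estimator $\hat\theta_{\rm reg}$ fits the two treatment groups separately and takes the difference. It does not use the propensity score and so is also available in observational studies. Both reduce to \eqref{eq:model}. We therefore state our results for regression and return to $\theta(\bx)$ in Corollary \ref{cor:causal}.

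\section{Heteroskedastic Smooth Regression Model}

\begin{assumption}[Smooth Regression Model]\label{ass:dgp}
The sample satisfies \eqref{eq:model}, and for some $\beta\in(0,1]$, $H\ge1$ and $\kappa>0$ the following hold.
\begin{enumerate}
\item $\bx_i$ has a density $g$ with $1/H\le g\le H$ on $\cX$.
\item $\mu$ and $g$ are $\beta$-H\"older with constant $H$.
\item $\EE[|y_i|^3\mid\bx_i]\le H$.
\item $\PP(y_i\in\cdot\mid\bx_i)\ge\kappa\,\nu(\cdot)$ for a probability measure $\nu$ that is not a point mass.
\end{enumerate}
\end{assumption}

The last condition says that some noise is present everywhere. It holds for Gaussian errors whose conditional variance is bounded away from zero and infinity, and for binary responses whose success probability is bounded away from zero and one. The covariates may be dependent, and the error distribution may vary with $\bx$ in a discontinuous way.

Nothing in Assumption \ref{ass:dgp} makes $\mu$ visible to a greedy search. It allows constant functions, pure interactions such as $(x_1-\frac12)(x_2-\frac12)$, and interactions that compete with strong main effects in other covariates. Below, constants depend on the distribution only through $(p,\beta,H,\kappa,\nu)$.

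\section{Decision Trees}

Put $\chi=2\beta/(1+2\beta)$. The following theorem is our main result.

\begin{theorem}\label{thm:master}
Suppose Assumption \ref{ass:dgp} holds, and let $0<b\le1$ and $0<a<\chi^pb$. There are $C,\gamma>0$ such that the maximal CART tree satisfies
\[
\int_\cX\PP\Big(\text{some node }\bt\ni\bx\text{ has }\ n^a\le n|\bt|\le n^b\ \text{ and }\ \diam(\bt)\le n^{-\gamma}\Big)\,d\bx\ \ge\ 1-Cn^{-\gamma}.
\]
\end{theorem}

The conclusion cannot hold for all $\bx$ at once. By Theorem 4.1 of \citet{ckt2022}, a child of the root can already be too small, with non-vanishing probability.

\subsection{The End-Cut Preference Is Transient}

When $\mu$ is constant and the errors are i.i.d.\ with variance $\sigma^2$, the maximal gain at the root is about $2\sigma^2\log\log n$. It is attained near a face of $\cX$, because a central split has a gain of order one. One might expect the same at every large node. This is false, since the faces of later nodes are chosen by the algorithm.

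\begin{theorem}\label{thm:quiet}
In the setting of Theorem \ref{thm:master}, fix $\Lambda>1$. There are $G,C,c>0$ such that the following holds for all pairs (data, $\bx$) outside a set of product measure $Cn^{-c}$. The path of $\bx$ contains nodes $\bt^1\supset\dots\supset\bt^m$, with $m\ge c\log_2 n$, such that
\[
\Delta(\bt^r)\le G\quad\text{and}\quad n^a\le n|\bt^r|\le n^b,\qquad r=1,\dots,m.
\]
Moreover, for some coordinate $j$, the $j$-th sides of these nodes have length at most $n^{-a/2}$ and shrink by a factor of at least $\Lambda$ from each node to the next.
\end{theorem}

The reason is as follows. Before the sample runs out, some coordinate must be split through many scales on which it carries no detectable signal. Along that coordinate, the partial sums of the responses have \emph{slow points}, that is, exceptional locations at which the law of the iterated logarithm fails and standardized sums stay bounded. Take one slow point on each side of $\bx$. The first split that separates them leaves a slow point in each child, so its gain is bounded. But CART chose that split. Hence \emph{every} split of that node, in every direction, has bounded gain.

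Theorem \ref{thm:master} follows because such nodes are fragile. Suppose that some face of the cell stays at roughly the same distance from $\bx$. At each of the nodes $\bt^r$, noise alone gives the split halfway to that face a fixed chance of a gain above $G$. The face can therefore stay in place for only a few of these nodes.

\subsection{Honest Trees}

Since the diameter shrinks, the partition is useful for outcomes other than the one on which it was grown. We therefore allow the nodes to average a second outcome $z_i$, observed together with $(y_i,\bx_i^T)$.

\begin{assumption}[Target]\label{ass:target}
The function $\varphi(\bx)=\EE[z_i\mid\bx_i=\bx]$ is $\beta$-H\"older with constant $H$, $\EE[|z_i|^3\mid\bx_i]\le H$, and $\Var(z_i\mid\bx_i)\ge1/H$.
\end{assumption}

The main case is $z_i=y_i$ and $\varphi=\mu$. There Assumption \ref{ass:target} follows from Assumption \ref{ass:dgp} after enlarging $H$. The choice $z_i=\mathbf 1(y_i\le v)$ gives the conditional distribution function, as in quantile regression forests \citep{meinshausen2006}.

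An \emph{honest tree} \citep{athey2016} grows the maximal tree on one sample and computes its output from an independent estimation sample of the same size. Some nodes will contain no estimation data. We therefore fix $\ell\ge1$ and let the \emph{prediction node} of $\bx$ be the smallest node on its path that contains at least $\ell$ estimation observations. This rule places no restriction on the splits. Let $\tilde n(\bx)$, $\tilde\varphi(\bx)$ and $\tilde\sigma^2(\bx)$ be the number, mean and sample variance of the estimation outcomes $z_i$ in the prediction node.

\begin{theorem}\label{thm:tree}
Suppose Assumptions \ref{ass:dgp} and \ref{ass:target} hold. There are $\alpha_0,C,c>0$ and non-random sets $\cE_n\subset\cX$ of volume at most $Cn^{-c}$ such that, if $\ell\to\infty$ and $\ell\le n^{\alpha_0}$, then uniformly over $\bx\notin\cE_n$,
\[
\frac{\sqrt{\tilde n(\bx)}\,\big(\tilde\varphi(\bx)-\varphi(\bx)\big)}{\tilde\sigma(\bx)}\ \xrightarrow{d}\ N(0,1).
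\]
\end{theorem}

Here and below, ``uniformly'' means along every sequence of points outside the exceptional sets.

\subsection{Past Work}

Shrinking diameters are a hypothesis of the classical consistency theory for trees \citep[Chapter 12]{breiman1984}, and they remain one in recent work \citep{bladt2026}. \citet{meinshausen2006}, \citet{wager2018} and \citet{athey2019} obtain them from balance and random split conditions. \citet{mentch2016} prove asymptotic normality of subsampled ensembles around their own expectation, which leaves the bias open.

Guarantees for unmodified CART have relied on the signal to guide the splits. They assume an additive model \citep{scornet2015,klusowski2024} or a sufficient impurity decrease condition \citep{chi2022,mazumder2023}. The closest pointwise result is that of \citet{xu2026}. They obtain nearly minimax rates at all points under sufficient impurity decrease and further structural conditions, by stopping the tree before noise determines the splits. Their rates are much better than ours where they apply. Theorem \ref{thm:master} needs no such conditions, and it works in the noise-driven regime that their stopping rule avoids.

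The end-cut preference goes back to \citet[Chapter 11]{breiman1984}. \citet{ishwaran2015} argued that it can help, because it saves observations for later splits. Theorem \ref{thm:quiet} supports that view at typical points, while the lower bounds of \citet{ckt2022,cky2026} describe the worst ones. Slow points of Brownian motion were discovered by \citet{kahane1974}, and our construction by nested intervals follows his idea. We are not aware of an earlier use of them for decision trees.

\section{Random Forests}

Fix $\ell\ge1$ and an even subsample size $s$. For disjoint sets $S_0,S_1\subset\{1,\dots,n\}$ of size $s/2$, grow the maximal tree on $S_0$, with all $p$ covariates available at every node, and use $S_1$ as the estimation sample. The honest forest $\hat\varphi(\bx)$ is the average of these trees over all $(S_0,S_1)$. Let $\hat\varphi_{-i}(\bx)$ be the average over the pairs that omit observation $i$. The jackknife variance estimator is
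\[
\hat V(\bx)=\frac{n-1}{n}\sum_{i=1}^n\big(\hat\varphi_{-i}(\bx)-\hat\varphi(\bx)\big)^2 .
\]

\begin{theorem}\label{thm:forest}
Suppose Assumptions \ref{ass:dgp} and \ref{ass:target} hold. There is $\alpha_1<1$ such that, for each $\alpha\in(\alpha_1,1)$, there are $C,c>0$ and non-random sets $\cE_s\subset\cX$ of volume at most $Cs^{-c}$ with the following property. If $s\asymp n^\alpha$, then uniformly over $\bx\notin\cE_s$,
\begin{equation}\label{eq:clt}
\frac{\hat\varphi(\bx)-\varphi(\bx)}{\sqrt{\hat V(\bx)}}\ \xrightarrow{d}\ N(0,1),\qquad \hat V(\bx)=O_P(s/n).
\end{equation}
If in addition $s$ is always a power of two, then \eqref{eq:clt} holds at almost every fixed $\bx\in\cX$.
\end{theorem}

This is the conclusion of \citet{wager2018}, including a subsampling range of the same form, without their balance and random split conditions. Once Theorem \ref{thm:master} is available, the proof follows their projection strategy, which builds on \citet{lin2006} and \citet{efron1981}.

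\begin{corollary}\label{cor:causal}
Suppose $(y_i(0),\bx_i^T)$ and $(y_i(1),\bx_i^T)$ each satisfy Assumption \ref{ass:dgp}. The conclusions of Theorem \ref{thm:forest} hold with target $\theta(\bx)$ in each of the following cases.
\begin{enumerate}
\item Treatment is independent of $(y_i(0),y_i(1),\bx_i^T)$, and the estimator is the forest $\hat\theta_{\rm ipw}$.
\item Treatment is independent of $(y_i(0),y_i(1))$ given $\bx_i$, and the propensity score is $\beta$-H\"older and bounded away from zero and one. The estimator $\hat\theta_{\rm reg}$ is the difference of two forests with the same $s$, and $\hat V$ is the sum of their jackknife variances.
\end{enumerate}
The constants now also depend on $\xi$ or on the bounds for the propensity score.
\end{corollary}

Dropping the balance condition does have a cost. We illustrate it with the model that \citet[Section 6]{ckt2022} used in their experiments on pruning.

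\begin{proposition}\label{prop:corner}
Let $z_i=y_i=(x_{i1}-\frac12)(x_{i2}-\frac12)+\varepsilon_i$, where $\bx_i\sim U([0,1]^2)$ and $\varepsilon_i\sim N(0,1)$ are independent. Let $s\asymp n^\alpha$ for any $\alpha\in(0,1)$. Then, for some $C$,
\[
\PP\big(\mu(\mathbf 0)-\hat\varphi(\mathbf 0)\ge(\log n)^{-C}\big)\to1,
\]
and the coverage of the jackknife interval at $\mathbf 0$ tends to zero.
\end{proposition}

\section{Conclusion}

Unmodified CART produces the shrinking cells that the theory of pointwise inference has obtained by modifying the algorithm. It does so outside a small set of covariate values, and that set cannot be dispensed with.

Several limitations remain. The exponent $\gamma$ from our proof is very small and $\alpha_1$ is close to one, so the results establish asymptotic validity and do not give a tuning rule. The dimension is fixed; in high dimensions there are strong lower bounds for greedy trees \citep{tan2024}. The proof also uses the fact that all covariates compete at every node. It does not cover random feature selection, or the treatment-specific splitting criteria of \citet{athey2016}.

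\appendix
\section{Proofs}

Throughout, $n$ is large and $L=\log_2n$. The constants $C,c>0$ may change from line to line. They may depend on $a$, $b$ and the constants in the assumptions, and further dependence is indicated where it matters. We discard the null event on which two observations share a coordinate value.

\subsection{Preliminaries}

By parts 1 and 4 of Assumption \ref{ass:dgp}, the law of $(\bx_i,y_i)$ dominates $\kappa_0\,U(\cX)\otimes(\nu_0+\nu_1)$ for some $\kappa_0>0$ and probability measures $\nu_0,\nu_1$ supported on two disjoint compact intervals. We may therefore attach a \emph{label} in $\{0,1,*\}$ to each observation, keeping the sample i.i.d. Labels $0$ and $1$ each have probability $\kappa_0$, and the conditional laws given these labels are $U(\cX)\otimes\nu_0$ and $U(\cX)\otimes\nu_1$. The tree does not use the labels. Part 4 also gives $\Var(y_i\mid\bx_i)\ge c$.

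Let $\Omega_n$ be the event that every box $B\subset\cX$ with $n|B|\ge n^{a/2}$ contains at most $2Hn|B|$ observations, and at least $\kappa_0n|B|/2$ observations with each of the labels $0$ and $1$. Approximate boxes from inside and outside on a grid of mesh $n^{-2}$. Chernoff's bound and a union bound then give $\PP(\Omega_n)\ge1-1/n$.

We use two consequences of \eqref{eq:gain}. For every coordinate and every real threshold,
\begin{equation}\label{eq:G1}
\Big(\sum_{\bx_i\in\bt_L}(y_i-\overline y_\bt)\Big)^2=\Big(\sum_{\bx_i\in\bt_R}(y_i-\overline y_\bt)\Big)^2\le\Delta(\bt)\min\{n(\bt_L),n(\bt_R)\}.
\end{equation}
Also, if $S_L$ and $S_R$ are the sums of $y_i-m$ over the two children, for any real $m$, then
\begin{equation}\label{eq:G2}
\Delta(\bt;j,\tau)\le S_L^2/n(\bt_L)+S_R^2/n(\bt_R).
\end{equation}

When a coordinate $j$ is fixed, we write a box as $I\times Q$. We call $I$ its \emph{side} and $Q\subset[0,1]^{p-1}$ its \emph{cross-section}. If $p=1$, the cross-section is trivial and has volume one.

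\subsection{Nodes with Bounded Gain}

In this section we prove Theorem \ref{thm:quiet}. Set
\[
\eta=\frac{\chi^pb-a}{p+1},\qquad R=4^p\,2^{6/\eta},\qquad \epsilon=\frac{\eta}{60}.
\]

\subsubsection*{The data near a fixed point}

Fix $j$ and $\bx$ with $n^{-a/2}<x_j<1-n^{-a/2}$, and translate the $j$-th axis so that $x_j=0$.

A \emph{core} $\omega$ is an open box in $[0,1]^{p-1}$ that has a vertex at $(x_i)_{i\ne j}$ and side lengths $2^{-W_i}$, for integers $W_i\ge0$. Let $\cQ(\omega)$ be the family of boxes $Q$ with $\omega\subset Q\subset[0,1]^{p-1}$ and $|Q|\le R|\omega|$. All of them lie in a single box $\omega^+$ of volume at most $(2R)^p|\omega|$.

For an integer \emph{level} $k\ge0$, write $\rho=2^{-k}$ and $\lambda=n\rho|\omega|$. The pair $(k,\omega)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
n^{a+\eta/2}\le\lambda\le n^{-\eta/3}\min\{n^b,\rho^{-2\beta}\}.
\end{equation}
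This implies $k\le L$, $W_i\le L$ and $\rho\le n^{-a/2-\eta/3}$. A \emph{chain} is a set of admissible pairs with distinct levels, along which every $W_i$ is non-decreasing in $k$.

Let $m_Q$ be the ratio $\int\mu g/\int g$, with both integrals taken over $\{0\}\times Q$. Let $N(I,Q)$ be the number of observations in $I\times Q$, and put
\[
S(I,Q)=\sum_{\bx_i\in I\times Q}(y_i-m_Q).
\]
We consider three properties of an admissible pair.

\begin{description}
\item[Slow$(u)$.] There are $\zeta_-\in(-\rho,-\rho/2)$ and $\zeta_+\in(\rho/2,\rho)$ such that $|S(I,Q)|\le u\sqrt{N(I,Q)}$ for all $Q\in\cQ(\omega)$ and all intervals $I$ of length at most $\rho/8$ whose closure contains $\zeta_-$ or $\zeta_+$.
\item[Tame$(A,u)$.] $|S(I,Q)|\le u\sqrt\lambda$ for all $Q\in\cQ(\omega)$ and all intervals $I\subset[-A\rho,A\rho]$.
\item[Loud$(U,J)$.] For each sign $e\in\{-1,1\}$ there is an integer $h\in(J,2J]$ such that $D=(2^{h-1}\rho,2^h\rho]$ satisfies $eS(D,Q)\ge U\sqrt{2^h\lambda}$ for all $Q\in\cQ(\omega)$. The same statement holds with $-D$ in place of $D$.
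\end{description}

We say that a property is \emph{prevalent} if, with probability at least $1-Cn^{-c}$, it fails for at most $\epsilon L$ members of every chain. Here $C$ and $c$ may depend on the parameters of the property but not on $\bx$. Quantifying over all chains is what will allow the tree to choose its cross-sections adaptively.

\begin{lemma}\label{lem:prevalent}
\begin{enumerate}
\item Slow$(u)$ is prevalent for all large $u$.
\item For each power of two $A$, Tame$(A,u)$ is prevalent for all large $u$.
\item For each $U$, Loud$(U,J)$ is prevalent for all large $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three properties depend only on the observations with $|x_{ij}|\le n^{-a/2}$. The total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ \citep{barbour1984}. At a cost of $2Hn^{-a/2}$ in probability, we may thus assume that these observations form a Poisson process. The data in the different \emph{shells} $\{2^{-l-1}<|x_{ij}|\le2^{-l}\}$, indexed by $l$, are then independent.

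\medskip\noindent\emph{Step 1: a maximal inequality.}
For fixed $A$, large $n$, an admissible pair and an interval $D\subset[-A\rho,A\rho]$, we claim that
\begin{equation}\label{eq:max}
\EE\Big[\sup_{I\subset D,\,Q\in\cQ(\omega)}S(I,Q)^2\Big]\le Cn|D||\omega|,
\end{equation}
where $C$ does not depend on $A$.

The integral of $(\mu-m_Q)g$ over $\{v\}\times Q$ vanishes at $v=0$, so its absolute value is at most $C|Q||v|^\beta$. By \eqref{eq:adm},
\[
(\EE S(I,Q))^2\le Cn|D||\omega|\cdot A^{1+2\beta}\lambda\rho^{2\beta}\le n|D||\omega|.
\]
Next, $S-\EE S$ is the centered sum of the $y_i$ minus $m_Q$ times the centered count, and $|m_Q|\le H$. Index these two centered sums by the sub-boxes of $D\times\omega^+$ that share its lowest vertex. Each is then a $p$-parameter martingale with independent increments. By Cairoli's inequality \citep{cairoli1970}, its expected squared supremum is at most $4^p$ times its terminal variance, which is at most $Cn|D||\omega|$. An arbitrary sub-box is a signed sum of $2^p$ such boxes. This proves \eqref{eq:max}.

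\medskip\noindent\emph{Step 2: counting chains.}
We use a Peierls-type argument. Suppose that each failure of a property at $(k,\omega)$ implies one of the events $F(k,\omega,h)$, $h\ge1$. Suppose also that $F(k,\omega,h)$ is determined by a block of $h$ consecutive shells that includes shell $k$, and that
\begin{equation}\label{eq:block}
\PP(F(k,\omega,h))\le\pi2^{-\delta h}.
\end{equation}
We claim that the property is prevalent if $\pi$ is small enough in terms of $(\delta,\epsilon,p)$.

If it fails for more than $\epsilon L$ members of a chain, the corresponding blocks cover more than $\epsilon L$ indices. A minimal subcover by intervals is the union of two families of disjoint intervals. Hence there is a chain, say with $m$ members, whose events occur on disjoint blocks of total length at least $\epsilon L/2$. Events on disjoint blocks are independent.

A chain with $m\le L+1$ members is specified by $p$ non-decreasing integer sequences in $[0,L]$ and by the orientations of its cores. There are therefore at most $((6L)^m/m!)^p$ such chains. With $C_\delta=\sum_{h\ge1}2^{-\delta h/2}$, the probability in question is at most
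\[
2^{-\delta\epsilon L/4}\sum_{m\ge1}\Big(\frac{(6L)^m}{m!}\Big)^p(C_\delta\pi)^m\le2^{-\delta\epsilon L/4}\exp\big(6pL(C_\delta\pi)^{1/p}\big).
\]
This is at most $n^{-\delta\epsilon/8}$ when $\pi$ is small.

\medskip\noindent\emph{Step 3: Slow.}
Form a binary tree of intervals with root $D_0=(\rho/2,\rho]$, in which the children of an interval are its two middle quarters. Call $D$ \emph{calm} if $|S(I,Q)|\le u\sqrt{N(I,Q)}$ for all $Q\in\cQ(\omega)$ and all $I\subset D$ with $|I|\ge|D|/16$.

Put $v=n|D||\omega|$. Suppose first that $v\le u$. Since $S=0$ when $N=0$, failure of calmness requires $\sup|S|>u$, which has probability at most $C/u$ by \eqref{eq:max}. Suppose next that $v>u$, and divide $D$ into $32$ equal parts. By Chebyshev's inequality, the product of each part with $\omega$ contains at least $cv$ observations, except with probability $C/u$. In that case $N(I,Q)\ge cv$ for all the relevant $I$ and $Q$, and \eqref{eq:max} bounds the remaining failure probability by $C/u^2$. Thus every $D$ is calm except with probability $\pi_u=C/u$. Take $u$ so large that $\pi_u\le1/4$.

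Choose a generation $M$ so deep that $D\times\omega^+$ is empty with probability at least $1-\pi_u$ for each $D$ in that generation. Call such a $D$ \emph{good} if this box is empty. Call an interval of an earlier generation good if it is calm and has a good child. The two children are good independently of each other, and $\pi_u+(2\pi_u)^2\le2\pi_u$. By induction, $D_0$ is good except with probability $2\pi_u$.

If $D_0$ is good, choose good intervals $D_0\supset\dots\supset D_M$ and let $\zeta_+$ be the midpoint of $D_M$. Its distance from the complement of $D_l$ exceeds $|D_l|/4$ for each $l$. Let $|I|\le\rho/8=|D_0|/4$, with $\zeta_+$ in the closure of $I$, and take the largest $l\le M$ with $|I|\le|D_l|/4$. Then $I\subset D_l$. Either $l=M$ and $S(I,Q)=0$, or $|I|>|D_l|/16$ and calmness applies.

The point $\zeta_-$ is constructed in the same way. The construction uses only shell $k$ and fails with probability at most $4\pi_u$. Step 2 applies with $h=1$.

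\medskip\noindent\emph{Step 4: Tame.}
Let $A=2^{h_0}$. For $l\ge0$, let $Z_l$ be the sum, over the two halves $D$ of shell $k-h_0+l$, of $\sup_{I\subset D,Q}|S(I,Q)|$. By \eqref{eq:max}, $\EE Z_l^2\le CA2^{-l}\lambda$. If Tame$(A,u)$ fails, then $\sum_lZ_l>u\sqrt\lambda$, and so $Z_l>(u/7)2^{-l/4}\sqrt\lambda$ for some $l$. This event has probability at most $CAu^{-2}2^{-l/2}$. It is determined by the $h=l+h_0+1$ shells $k-h_0,\dots,k+l$. Hence \eqref{eq:block} holds with $\delta=1/2$ and $\pi=CA^{3/2}u^{-2}$.

\medskip\noindent\emph{Step 5: Loud.}
Fix $e$ and one of the intervals $\pm D$, which we again call $D$. Put $v=2^h\lambda$ and $Z=\sum_{\bx_i\in D\times\omega}\varepsilon_i$. The process $S(D,Q)-Z$, indexed by $Q$, is a function of the covariates and of the errors outside $D\times\omega$. By \eqref{eq:max} and Chebyshev's inequality, with probability at least $1/2$,
\[
\sup_Q|S(D,Q)-Z|\le C\sqrt v\qquad\text{and}\qquad N(D,\omega)\ge cv.
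\]
Condition on those covariates and errors. On this event, the Berry--Esseen theorem shows that $eZ\ge(U+C)\sqrt v$ with probability at least $2\delta_U$, where $\delta_U>0$ does not depend on $h$ or $J$.

Different values of $h$ use different shells. Thus Loud$(U,J)$ fails with probability at most $4(1-\delta_U)^J$, and it is determined by the $2J+1$ shells $k-2J,\dots,k$. So \eqref{eq:block} holds with a $\delta$ that does not depend on $J$, and with $\pi\to0$ as $J\to\infty$.
\end{proof}

\subsubsection*{Two deterministic lemmas}

We return to the original coordinates. Fix the tree, a coordinate $j$, and a line in direction $j$. Let $\Pi(v)$ be the set of thresholds of those splits on $j$ whose node meets the line and whose two children both have sides longer than $v$. For $\bx$ on the line, call level $k$ \emph{exposed} if $x_j$ is within $2^{-k}$ of $\Pi(A2^{-k-1})$.

\begin{lemma}\label{lem:exposed}
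Let $A=2^{h_0}$ satisfy $(A/10)^\epsilon\ge4$. For every tree, the set of $\bx$ with more than $\epsilon L$ exposed levels in $[h_0,L]$ has volume at most $2h_0n^{-1/h_0}$.
\end{lemma}

\begin{proof}
Two nodes meeting the line are nested or have disjoint sides. In either case, one of the two thresholds lies outside the interior of the other node's side. Hence the points of $\Pi(v)$ are more than $v$ apart.

The set $E_k$ of values $x_j$ for which $k$ is exposed is thus a union of intervals of length $2^{1-k}$ whose centers are at least $A2^{-k-1}$ apart. Those that meet a given interval of length $v\ge A2^{-k}$ have total length at most $10v/A$. By induction, $|E_{k_1}\cap\dots\cap E_{k_m}|\le(10/A)^m$ whenever $k_1\ge h_0$ and $k_{i+1}\ge k_i+h_0$.

If more than $\epsilon L$ levels are exposed, then at least $\epsilon L/h_0$ of them lie in one residue class modulo $h_0$. A union bound over classes and their subsets gives length at most
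\[
h_0\,2^{L/h_0+1}(10/A)^{\epsilon L/h_0}\le2h_02^{-L/h_0}.
\]
Now integrate over the lines.
\end{proof}

For a node $\bt$, let $2^{-w_i(\bt)}$ be the length of its $i$-th side. Interpolate the vector $w$ linearly between consecutive nodes of a path, and parametrize the resulting curve by $r=L-\sum_iw_i$. At a node, $r=\log_2(n|\bt|)$. Going down the path, $r$ decreases and each $w_i(r)$ is continuous and does not decrease. On $\Omega_n$, the curve is defined for all $r\in[aL,L]$. Put $\underline r=(a+\eta)L$.

\begin{lemma}\label{lem:thin}
For every such curve there are $j$ and $r^*\in(\underline r,bL]$ with
\[
2\beta w_j(r^*)\ge r^*\qquad\text{and}\qquad w_j(\underline r)\ge w_j(r^*)+\eta L .
\]
\end{lemma}

\begin{proof}
Let $r_j$ be the largest $r\in[\underline r,bL]$ with $2\beta w_j(r)\ge r$, and let $r_j=\underline r$ if there is none. Put $f_j=w_j(r_j)-w_j(bL)$. Then $2\beta f_j\le r_j$: this is trivial if $r_j=bL$, and follows by continuity otherwise.

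Relabel the coordinates so that $r_1\ge\dots\ge r_p$, and put $b_i=bL-f_1-\dots-f_i$. We have
\[
bL-r_i=\sum_j\big(w_j(r_i)-w_j(bL)\big)\ge f_1+\dots+f_i,
\]
so $r_i\le b_i$. It follows that $2\beta(b_{i-1}-b_i)\le b_i$, that is, $b_i\ge\chi b_{i-1}$. Therefore
\[
\sum_j\big(w_j(\underline r)-w_j(r_j)\big)=b_p-\underline r\ge(\chi^pb-a-\eta)L=p\eta L.
\]
Some term is at least $\eta L$. For that $j$ we have $r_j>\underline r$, and we take $r^*=r_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quiet}]
We choose the constants in the following order.
\begin{enumerate}
\item Take $A$ as in Lemma \ref{lem:exposed}.
\item Take $u$ so that Slow$(u)$ and Tame$(A,u)$ are prevalent.
\item Take $U=C_0u$, where $C_0$ is a large constant determined in Step 3 below.
\item Take $J$ so that $2^J\ge C_0A$ and Loud$(U,J)$ is prevalent.
\item Take $u'$ so that Tame$(4^J,u')$ is prevalent.
\end{enumerate}

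\noindent\emph{Step 1: the exceptional set.}
For a coordinate $j$ and an integer $m\in[0,L]$, let $\bt_{j,m}$ be the first node on the path of $\bx$, if any, whose cross-section has volume at most $2^{-m}$. Call $\bx$ \emph{central} if, for all $j$ and $m$, the distance from $x_j$ to the ends of the side of $\bt_{j,m}$ exceeds $n^{-\eta/2}$ times the length of that side. For fixed $(j,m)$, the nodes $\bt_{j,m}$ obtained from different points are equal or disjoint. So the non-central points have volume at most $2p(L+1)n^{-\eta/2}$.

By Fubini's theorem and Lemmas \ref{lem:prevalent} and \ref{lem:exposed}, all of the following hold outside a set of product measure $Cn^{-c}$. The event $\Omega_n$ occurs. The point $\bx$ is central and is farther than $n^{-a/2}$ from the boundary of $\cX$. For every $j$, at most $\epsilon L$ levels in $[h_0,L]$ are exposed, and each of the four properties fails for at most $\epsilon L$ members of every chain. The rest of the proof is deterministic.

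\medskip\noindent\emph{Step 2: the path defines a long chain.}
Take $j$ and $r^*$ from Lemma \ref{lem:thin}, put $k_0=w_j(r^*)$, and translate so that $x_j=0$. Let $\mathcal K$ be the set of integers in $[k_0+\eta L/2,\,k_0+\eta L]$. Let $\bt(k)$ be the last node on the path whose side contains $[-2^{-k},2^{-k}]$ in its interior, and let $Q_k$ be its cross-section.

Put $m=\lfloor\sum_{i\ne j}w_i(r^*)\rfloor=\lfloor L-r^*-k_0\rfloor$. Either $\bt_{j,m}$ is the root, or it was created by splitting a coordinate other than $j$ at a node that precedes the point $r^*$ on the curve. In both cases $w_j(\bt_{j,m})\le k_0$. By centrality, for each $k\ge k_0+\eta L/2$ the node $\bt(k)$ exists and is contained in $\bt_{j,m}$. Consequently,
\begin{equation}\label{eq:upper}
n2^{-k}|Q_k|\le2^{r^*+k_0-k+1}\le2n^{-\eta/2}\min\{n^b,2^{2\beta k}\},\qquad k\in\mathcal K.
\end{equation}
On the other hand, $w_j(\bt(k+1))<k\le w_j(\underline r)$ for $k\in\mathcal K$. So $\bt(k+1)$ precedes the point $\underline r$ on the curve, and
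\begin{equation}\label{eq:lower}
n2^{-k}|Q_{k+1}|\ge2^{\underline r}=n^{a+\eta},\qquad k\in\mathcal K.
\end{equation}

Let $\omega_k$ be the core with $W_i=\lceil w_i(\bt(k+1))\rceil+1$ that points, in each coordinate, toward the farther face of $Q_{k+1}$. Then $\omega_k\subset Q_{k+1}$ and $|\omega_k|\ge4^{-p}|Q_{k+1}|$. By \eqref{eq:upper} and \eqref{eq:lower}, the pairs $(k,\omega_k)$, $k\in\mathcal K$, form a chain. It has at least $\eta L/3$ members.

Since $|Q_{k+1}|\ge1/n$ throughout, at most $\eta L/6$ levels have $|Q_k|>2^{6/\eta}|Q_{k+1}|$. Discard these levels, the exposed levels, and the levels at which one of the four properties fails. At least $\eta L/6-5\epsilon L=\eta L/12$ levels remain. For each of them, all nodes from $\bt(k)$ to $\bt(k+1)$ have cross-section in $\cQ(\omega_k)$.

\medskip\noindent\emph{Step 3: each remaining level gives a node with bounded gain.}
In this step, $C$ and $c$ do not depend on $A,u,U,J,u'$. Fix a remaining level $k$, with slow points $\zeta_\pm$. Let $\bt$ be the last node on the path whose side contains $[\zeta_-,\zeta_+]$ in its interior. It lies between $\bt(k)$ and $\bt(k+1)$, so its cross-section $Q$ belongs to $\cQ(\omega_k)$.

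On $\Omega_n$, the node $\bt$ is not terminal. It is therefore split on coordinate $j$, at a threshold in $[\zeta_-,\zeta_+]$. Let $I_L$ and $I_R$ be the sides of its children. Their closures contain $\zeta_-$ and $\zeta_+$, respectively. Write $S_L=S(I_L,Q)$ and $N_L=N(I_L,Q)$, and similarly for the right child.

Since $k$ is not exposed, one of these sides has length at most $A\rho/2$. The two cases are symmetric, so suppose that it is $I_L$. Then $I_L\subset[-A\rho,A\rho]$. If $|I_L|\le\rho/8$, we use Slow$(u)$. Otherwise $N_L\ge c\lambda$ on $\Omega_n$, and we use Tame$(A,u)$. In either case,
\begin{equation}\label{eq:short}
|S_L|\le Cu\sqrt{N_L},\qquad N_L\le CA\lambda .
\end{equation}

We claim that $I_R$ does not extend beyond $4^J\rho$. Suppose that it does, and put $f=\overline y_\bt-m_Q$. Then $N_R\ge c4^J\lambda\ge N_L$. By \eqref{eq:gain} and \eqref{eq:short},
\begin{equation}\label{eq:gainup}
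\sqrt{\Delta(\bt)}\le\sqrt{2/N_L}\,|S_L-fN_L|\le C\big(u+|f|\sqrt{A\lambda}\big).
\end{equation}
Choose $e$ with $ef\le0$, and let $D=(2^{h-1}\rho,2^h\rho]$ be given by Loud$(U,J)$. At most $C2^h\lambda$ observations of $\bt$ lie to the left of $2^h\rho$, and $N(D,Q)\ge c2^h\lambda$. Applying \eqref{eq:G1} at the two endpoints of $D$ gives
\[
U\sqrt{2^h\lambda}+c|f|2^h\lambda\le|S(D,Q)-fN(D,Q)|\le C\sqrt{\Delta(\bt)\,2^h\lambda}.
\]
Thus $\sqrt{\Delta(\bt)}\ge c(U+|f|\sqrt{2^J\lambda})$. This contradicts \eqref{eq:gainup} when $C_0$ is large, and the claim follows.

We can now treat $I_R$ as we treated $I_L$, using Tame$(4^J,u')$. This gives $|S_R|\le C(u+u')\sqrt{N_R}$. By \eqref{eq:G2},
\[
\Delta(\bt)\le C(u+u')^2=:G.
\]
The side of $\bt$ has length between $2^{-k}$ and $2^{2J+1-k}\le n^{-a/2}$. Also $\lambda\le n|\bt|\le2^{2J+1}R\lambda$, so $n^a\le n|\bt|\le n^b$ by \eqref{eq:adm}.

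Finally, keep every $\lceil2J+1+\log_2\Lambda\rceil$-th remaining level. The corresponding nodes have all the required properties.
\end{proof}

\subsection{Cell Diameters}

In this section we prove Theorem \ref{thm:master}. Put $\Lambda=8H/\kappa_0$. The next lemma holds at every point $\bx$ and uses no smoothness.

\begin{lemma}\label{lem:shrink}
Given $G,c_1>0$, there are $C,\gamma>0$ such that, for every $\bx$ and every coordinate $j$, the following event has probability at most $Cn^{-\gamma}$. The path of $\bx$ contains nodes $\bt^1\supset\dots\supset\bt^m$, with $m\ge c_1L$, such that
\begin{enumerate}
\item $\Delta(\bt^r)\le G$ and $n|\bt^r|\ge n^a$ for all $r$;
\item the volume of the cross-section shrinks by a factor of at least $\Lambda$ from each node to the next;
\item the $j$-th side of $\bt^m$ is longer than $2n^{-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\gamma<a/2$. One end of the side of $\bt^m$ is farther than $n^{-\gamma}$ from $x_j$. We treat the right end; the argument for the left end is the same, with reflected intervals. We may assume that $1-x_j>n^{-\gamma}$.

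Put $I_k=(x_j,\,x_j+2^{-k}(1-x_j)]$, and let $K\le\gamma L+1$ be the first index with $|I_K|\le n^{-\gamma}$. A box containing $\bx$ is in \emph{epoch} $k$ if the right end of its side lies in $I_{k-1}\setminus I_k$. On the event in question, each $\bt^r$ is in one of the epochs $1,\dots,K$.

\medskip\noindent\emph{Step 1: a censored tree.}
Let $\cG_k$ be generated by the labeled sample, with every value $x_{ij}\in I_k$ replaced by a censoring symbol. Then $\cG_k\subset\cG_{k+1}$. For a censored observation, put $B_i=\mathbf 1(x_{ij}\notin I_{k+1})$. The $B_i$ are $\cG_{k+1}$-measurable. Given $\cG_k$ they are independent, and they are fair coins for the observations with label $0$ or $1$.

Grow a second tree by the CART rule, but forbid the splits $(j,\tau)$ with $\tau\in I_k$. The nodes of this \emph{censored tree}, the observations in them, and the gains of the permitted splits are all $\cG_k$-measurable.

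Call a node on the censored path of $\bx$ \emph{eligible} if it is in epoch $k$, has volume at least $n^{a-1}$, and has no permitted gain above $G$. Let $A_1$ be the first eligible node. Let $A_{r+1}$ be the first eligible node whose cross-section has at most $1/\Lambda$ times the volume of that of $A_r$, and let it be empty if there is none. Let $v_r$ be $n|I_k|$ times the volume of the cross-section of $A_r$. For nonempty $A_r$, we have $v_r\ge n^{a/2}$.

Let $\Omega^k\in\cG_k$ be the event that, for every nonempty $A_r$,
\begin{itemize}
\item at most $4Hv_r$ observations in $A_r$ have $x_{ij}>x_j$, and
\item $A_r\setminus A_{r+1}$ contains at least $\kappa_0v_r/4$ censored observations with each of the labels $0$ and $1$.
\end{itemize}
Since $\kappa_0/2-2H/\Lambda=\kappa_0/4$, we have $\Omega_n\subset\Omega^k$.

\medskip\noindent\emph{Step 2: testing the midpoint split.}
Put
\[
T_r=\sum_{\bx_i\in A_r:\ x_{ij}>\sup I_{k+1}}(y_i-\overline y_{A_r}),
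\]
and say that $A_r$ \emph{passes} if $T_r^2\le4HGv_r$. On $\Omega^k$, let $V_k$ be the largest $r\ge0$ such that $A_1,\dots,A_r$ are nonempty and all pass. Off $\Omega^k$, put $V_k=0$. Then $V_k$ is $\cG_{k+1}$-measurable. We claim that, for some $\delta>0$ depending on $G$ but not on $\gamma$,
\begin{equation}\label{eq:geom}
\PP(V_k\ge r\mid\cG_k)\le(1-\delta)^r,\qquad r\ge1.
\end{equation}

Work on $\Omega^k$. Up to a $\cG_k$-measurable term, $T_r$ is the sum of $B_i(y_i-\overline y_{A_r})$ over the censored observations in $A_r$. Choose the label whose supporting interval is farther from $\overline y_{A_r}$, and consider the censored observations in $A_r\setminus A_{r+1}$ with that label. There are at least $\kappa_0v_r/4$ of them. Their weights $|y_i-\overline y_{A_r}|$ are at least $c$ and lie within a factor $C$ of each other.

Condition on $\cG_k$ and on all the other $B_i$. This determines $T_{r+1},T_{r+2},\dots$, and it leaves $T_r$ with variance at least $cv_r$. By the Berry--Esseen theorem, $A_r$ passes with conditional probability at most
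\[
\PP\big(|N(0,1)|\le C\sqrt G\big)+Cv_r^{-1/2}\le1-\delta .
\]
Applying this to $A_1,A_2,\dots$ in turn proves \eqref{eq:geom}.

\medskip\noindent\emph{Step 3: comparison with the CART tree.}
Suppose that $m_k\ge1$ of the nodes $\bt^1,\dots,\bt^m$ are in epoch $k$, and let $\bt$ be the last of them. No ancestor of $\bt$ used a forbidden split, because such a split would have moved the right end of the side into $I_k$. The CART path and the censored path therefore agree up to $\bt$, and these $m_k$ nodes are eligible. By induction, $A_r$ contains the $r$-th of them.

For $r<m_k$, the node $A_r$ is a strict ancestor of $\bt$. CART chose a permitted split there, so $\Delta(A_r)\le G$. On $\Omega_n$, inequality \eqref{eq:G1} then shows that $A_r$ passes. Hence $m_k\le V_k+1$.

On $\Omega_n$, the event in question thus implies $\sum_{k\le K}V_k\ge c_1L-K$. Put $\vartheta=(1-\delta)^{-1/2}$. By \eqref{eq:geom} and successive conditioning, $\EE[\vartheta^{V_1+\dots+V_K}]\le C_\delta^K$ for a constant $C_\delta$. By Markov's inequality, the probability of the event is at most
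\[
n^{-1}+(C_\delta\vartheta)^{\gamma L+1}\vartheta^{-c_1L}.
\]
This is at most $Cn^{-\gamma}$ when $\gamma$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:master}]
Take the nodes $\bt^1\supset\dots\supset\bt^m$ and the coordinate $j$ from Theorem \ref{thm:quiet}. The $j$-th side of $\bt^m$ has length at most $n^{-a/2}$. Relative to any other coordinate, the cross-sections of these nodes include their $j$-th sides, and so they shrink by a factor of at least $\Lambda$ at each step.

Apply Lemma \ref{lem:shrink} to all $p$ coordinates and integrate over $\bx$. Outside a further set of product measure $Cn^{-\gamma}$, all the other sides of $\bt^m$ have length at most $2n^{-\gamma}$. After decreasing $\gamma$, the node $\bt^m$ is as required.
\end{proof}

\subsection{Honest Trees}

Let $\cE_n(a,b)$ be the set of $\bx$ at which the probability in Theorem \ref{thm:master} is below $1-n^{-\gamma/2}$. By Markov's inequality, its volume is at most $Cn^{-\gamma/2}$.

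Put $a_0=\chi^p/2$, and let $\gamma_0\le1$ be half the exponent in Theorem \ref{thm:master} for $(a,b)=(a_0,1)$. For $b\in(0,1]$, put $\cE_n^b=\cE_n(a_0,1)\cup\cE_n(a_0b,b)$. Given the tree, the number of estimation observations in a node is binomial. Moreover, the prediction node is contained in every node on the path that has at least $\ell$ of them. If $\ell\le n^{a_0b/2}$, Chernoff's bound therefore gives the following, uniformly over $\bx\notin\cE_n^b$.
\begin{itemize}
\item[(P1)] With probability at least $1-Cn^{-\gamma_0}$, the prediction node has diameter at most $n^{-\gamma_0}$.
\item[(P2)] With probability $1-o(1)$, it has volume at most $n^{b-1}$, and $\tilde n(\bx)\le Cn^b$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Take $b=\beta\gamma_0$, $\alpha_0=a_0b/2$ and $\cE_n=\cE_n^b$. Condition on the tree and on the estimation covariates, and work on the events in (P1) and (P2).

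The conditional bias times $\sqrt{\tilde n(\bx)}$ is at most $Cn^{b/2-\beta\gamma_0}$, which tends to zero. The residuals $z_i-\varphi(\bx_i)$ in the prediction node are independent and centered, with variances at least $1/H$ and bounded third moments. There are at least $\ell\to\infty$ of them. By the Berry--Esseen theorem, their standardized sum is asymptotically normal.

By the weak law of large numbers and (P1), the ratio of $\tilde\sigma^2(\bx)$ to their average variance tends to one in probability. Slutsky's lemma completes the proof.
\end{proof}

\subsection{Random Forests}

We recall two consequences of the Hoeffding decomposition \citep{efron1981}. Let $\psi$ be a symmetric kernel of order $s\le(n-1)/2$, and let $v_r$ be the variance of its component of order $r$, so that $\sum_{r\ge1}v_r=\Var(\psi)$. The U-statistic $\mathsf U(\psi)$ and its jackknife variance $\hat V(\psi)$ satisfy
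\begin{equation}\label{eq:ES}
\Var(\mathsf U(\psi))\le\sum_{r\ge1}\Big(\frac sn\Big)^rv_r,\qquad \EE\hat V(\psi)\le\sum_{r\ge1}r\Big(\frac s{n-1}\Big)^rv_r .
\end{equation}
Note also that $\psi\mapsto\hat V(\psi)^{1/2}$ is a seminorm.

\begin{proof}[Proof of Theorem \ref{thm:forest}]
Put $\alpha_1=1/(1+\beta\gamma_0)$. For $\alpha\in(\alpha_1,1)$, choose
\begin{equation}\label{eq:b}
0<b<\min\Big\{\frac{1-\alpha}{\alpha},\ \beta\gamma_0-\frac{1-\alpha}{\alpha}\Big\},
\end{equation}
and take $\cE_s=\cE^b_{s/2}$. Let $\bx\notin\cE_s$, so that (P1) and (P2) hold with $s/2$ in place of $n$. All the bounds below are uniform in such $\bx$.

Write $e_i=z_i-\varphi(\bx_i)$. A single tree outputs $\sum_{i\in S_1}q_iz_i$, where the weights $q_i$ are non-negative, sum to one, and depend only on the data in $S_0$ and the covariates in $S_1$. Average over the ways of halving a subsample. This gives
\[
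\hat\varphi(\bx)-\varphi(\bx)=\mathsf U(\psi_0)+\mathsf U(\psi_1),
\]
where $\psi_0$ is the average of $\sum_iq_i(\varphi(\bx_i)-\varphi(\bx))$ and $\psi_1$ is the average of $\sum_iq_ie_i$. By (P1), $\EE\psi_0^2\le Cs^{-\beta\gamma_0}$. By honesty, $\EE\psi_1=0$ and $\EE\psi_1^2\le C$. In particular, \eqref{eq:ES} gives $\EE\hat V(\bx)\le Cs/n$.

\medskip\noindent\emph{The linear term.}
For a tree with $1\in S_1$, put $\mathsf K(\bx_1)=\EE[q_1\mid\bx_1]\in[0,1]$. By honesty, the conditional mean of $\psi_1$ given observation $1$ is $e_1\mathsf K(\bx_1)/2$. The first-order part of $\mathsf U(\psi_1)$ is therefore the mean of the $n$ variables $Y_i=(s/2)e_i\mathsf K(\bx_i)$. Let $\sigma_n^2=\EE Y_1^2/n$.

By (P2), with probability at least $1/2$ the prediction node lies in
\[
\mathcal H=\Big\{\bx'\in\cX:\ \prod_{j}|x'_j-x_j|\le(s/2)^{b-1}\Big\}.
\]
This set has volume at most $Cs^{b-1}(\log s)^{p-1}$. Since the weights sum to one, $(s/2)\EE[\mathsf K(\bx_1)\mathbf 1(\bx_1\in\mathcal H)]\ge1/2$. The Cauchy--Schwarz inequality now gives
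\[
\sigma_n^2\ge\frac{s^2}{4Hn}\,\EE\mathsf K(\bx_1)^2\ge\frac{c\,s^{1-b}}{n(\log s)^{p-1}} .
\]
By \eqref{eq:b},
\begin{equation}\label{eq:negl}
(s/n)^2+s^{-\beta\gamma_0}=o(\sigma_n^2).
\end{equation}

Assumption \ref{ass:target} and $\mathsf K\le1$ give $\EE|Y_1|^3\le Cs\,\EE Y_1^2$. The Lyapunov ratio therefore satisfies
\[
\frac{\EE|Y_1|^3}{\sqrt n\,(\EE Y_1^2)^{3/2}}\le\frac{Cs}{n\sigma_n}\to0 .
\]
Hence the mean of the $Y_i$, divided by $\sigma_n$, is asymptotically standard normal. The same condition shows that the sample variance of the $Y_i$, divided by $\EE Y_1^2$, tends to one in probability. The jackknife variance of the linear term is that sample variance divided by $n$.

\medskip\noindent\emph{The remaining terms.}
By \eqref{eq:ES}, the components of $\psi_1$ of order two and higher contribute a second moment and an expected jackknife variance of order $(s/n)^2$. For $\psi_0$, both quantities are $O(s^{-\beta\gamma_0})$. By \eqref{eq:negl} and the seminorm property,
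\begin{equation}\label{eq:joint}
\frac{\hat\varphi(\bx)-\varphi(\bx)}{\sigma_n}\xrightarrow{d}N(0,1),\qquad\frac{\hat V(\bx)}{\sigma_n^2}\xrightarrow{P}1 .
\end{equation}
This proves \eqref{eq:clt}.

Finally, the volumes of the sets $\cE_s$ are summable over powers of two. By the Borel--Cantelli lemma, almost every $\bx$ belongs to only finitely many of them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:causal}]
In the first case, the transformed outcome has conditional mean $\theta(\bx)$ and a bounded conditional third moment. Its conditional law dominates $\xi$ times that of $y_i(1)/\xi$. It therefore satisfies Assumption \ref{ass:dgp}, and Theorem \ref{thm:forest} applies.

In the second case, condition on the treatment indicators. With probability tending to one, both groups have size of order $n$. They are independent random samples, and their covariate densities are proportional to $g(\bx)\PP(d_i=d\mid\bx_i=\bx)$, $d=0,1$. By unconfoundedness, each satisfies Assumption \ref{ass:dgp} with regression function $\EE[y_i(d)\mid\bx_i=\bx]$. Take the union of the two exceptional sets and apply \eqref{eq:joint} to each of the two independent forests.
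\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:corner}]
Consider one tree, and put $m=s/2$. Sort its construction sample by either covariate. Given the values of that covariate, the responses are independent, centered and uniformly sub-Gaussian. Apply the maximal inequality for their partial sums on dyadic blocks, starting from each end. Together with \eqref{eq:G2}, this shows that $\sqrt{\Delta(\cX)}\le C\sqrt{\log\log m}$ with probability $1-o(1)$.

Let $i^*$ be the construction observation with the smallest first coordinate. The square root of each gain is the absolute inner product of the response vector with a unit vector. So if $\varepsilon_{i^*}$ is replaced by zero, all these square roots are at most $M=C'\sqrt{\log\log m}$ with probability $1-o(1)$.

Let $F$ be the event that this bound holds, that $i^*$ is not extreme in the second coordinate, and that at least $\ell$ estimation observations have first coordinate below $x_{i^*1}$. Then $\PP(F)\to2^{-\ell}$, and $F$ is independent of $\varepsilon_{i^*}$.

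On $F$, the entry of the unit vector at $i^*$ has absolute value $\sqrt{1-1/m}$ for the split that isolates $i^*$, and at most $1/\sqrt2$ for every other split. Hence, on $F\cap\{\varepsilon_{i^*}\ge10M\}$, the root split isolates $i^*$, and the prediction node of $\mathbf 0$ is $[0,x_{i^*1}]\times[0,1]$. This event has probability at least $(\log m)^{-C}$. It does not involve the second coordinates of the estimation sample.

The quantity $\mu(\mathbf 0)-\sum_iq_i\mu(\bx_i)$ is always non-negative, because $\mu\le\mu(\mathbf 0)=1/4$. Its conditional mean on the event above is $1/4$. Therefore
\[
\mu(\mathbf 0)-\EE\hat\varphi(\mathbf 0)\ge\tfrac14(\log m)^{-C}.
\]
By \eqref{eq:ES}, both $\Var(\hat\varphi(\mathbf 0))$ and $\EE\hat V(\mathbf 0)$ are $O(s/n)$, which is polynomially small. The two claims follow from the inequalities of Chebyshev and Markov.
\end{proof}

\end{document}
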